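# The Cost of Product Messages on Relational Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on relational hypergraphs captures every classifier of hypergraph graded modal logic, but the known construction can be exponentially large. We determine how far it can be improved for networks that, like HCNet, sum element-wise products of node vectors. For a single modality, the least total message dimension is *exactly* a tensor rank of the Boolean condition inside it. For networks with bounded messages, uniformly continuous updates and a margin, it is the least rank of a nonnegative tensor with that support. For networks with standard activations, unbounded precision and access to the input size, it is an approximate version of this rank. As a consequence, a formula of length $O(m)$ with one ternary relation requires total dimension exactly $2^m$, at any depth. For a formula with one relation of arity four, the elementary lower bound has the right exponent if and only if the matrix multiplication exponent is $2$. In contrast, a small ReLU network applied to each product reduces the dimension to linear for every formula.

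## 1 Introduction

Relational hypergraphs store facts with any number of arguments, such as $\mathsf{Transplant}(\mathsf{donor},\mathsf{recipient},\mathsf{hospital})$. Huang et al. (2025a) developed message passing for such data and proved that it captures every classifier in *hypergraph graded modal logic* (HGML). Their architecture, HCNet, forms a message by multiplying one vector per participant element-wise and applying a linear map. Messages therefore stay cheap at high arity.

**Motivation.** On graphs, a formula becomes a network with one coordinate per subformula (Barceló et al., 2020). On hypergraphs, a formula can also *compare* the other participants of a fact. Suppose that people carry Boolean markers $P_1,\dots,P_m$, and consider the property "$x$ has performed a transplant whose donor and recipient agree on every marker":

$$\mathsf{Match}_m(x)=\exists y_1,y_2\,\Big(\mathsf{Transplant}(y_1,y_2,x)\land\bigwedge_{i=1}^m\big(P_i(y_1)\leftrightarrow P_i(y_2)\big)\Big).$$

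This formula has length $O(m)$. The proof of Huang et al. (2025a) rewrites it into a normal form that lists all $2^m$ marker patterns. A network seems to have several ways to avoid this. One real number can hold all the markers, updates can be large MLPs, and the participants can communicate over many layers. We show that, with product messages, these options do not save a single coordinate.

**Approach.** We study *product networks*, a class that contains HCNet. We measure their *bandwidth*, the message dimension summed over the layers. Two questions guide the analysis:

1. *How much bandwidth does a given modality need?* We reduce this to a rank problem by placing all neighborhoods of bounded size in one hypergraph.
2. *Which design choice causes this cost?* We compare product networks with the normal form and with nonlinear messages.

**Contributions.**

- We characterize the optimal bandwidth of a modality in two regimes, for every arity and counting threshold. One layer is optimal in both (Section 4).
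- We show that $\mathsf{Match}_m$ needs bandwidth exactly $2^m$. Much smaller networks can be forced close to chance accuracy. At finite precision, an exponential bound already holds on hypergraphs with $O(2^m)$ nodes (Section 5.1).
- We tie the bandwidth of a modality of arity four to the matrix multiplication exponent (Section 5.2).
- We show that the normal form cannot be made polynomial, and that nonlinear messages bypass it with linear dimension (Sections 4.3 and 5.3).

## 2 Related work

**Logic and message passing.** The translation of graded modal logic into GNNs is due to Barceló et al. (2020), and Kuusisto and Lutz (2026) survey later developments. Our closest predecessor is Huang et al. (2025a, Theorems 4.3 and 5.3), whose framework also underlies recent foundation models (Huang et al., 2025b; 2026). Those theorems assert existence and do not bound size from below. Grohe and Rosenbluth (2024) study a related architectural restriction on graphs. They separate the uniform expressivity of messages that see both endpoints from that of messages that see only the sender.

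**Lower bounds on size.** Loukas (2020) and Aamand et al. (2022) bound network size through the number of bits that must cross an edge. Such bounds allow arbitrary message functions, and with these $\mathsf{Match}_m$ is easy. The correspondence between product layers and tensor decompositions is established (Cohen et al., 2016), and Razin et al. (2023) use it to bound the separation rank of GNNs with product aggregation. In our setting only a Boolean output is prescribed and the updates are nonlinear. Thus the function computed by the network need not have low rank.

**Support rank.** Minimizing rank over a prescribed support gives the nondeterministic rank of de Wolf (2003) and the s-rank of Cohn and Umans (2013). The latter also observe that positive weights suffice for computing Boolean products, which is the idea behind our first upper bound. To our knowledge, the converse statements for deep networks are new.

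## 3 Logical classifiers on relational hypergraphs

**Relational hypergraphs.** A relational hypergraph has a finite set $V$ of colored nodes and a set of facts $e=r(u_1,\dots,u_{\mathrm{ar}(r)})$ over a fixed finite vocabulary. We write $\rho(e)=r$ and $e(i)=u_i$. The vocabulary includes unary relations $P_1,\dots,P_m$, called *attributes*. The attributes of a node form its *type* in $A=\{0,1\}^m$, and we put $D=2^m$. A link prediction query also marks some *source* nodes.

**Formulas.** HGML formulas have one free variable. They are built from colors and attributes using $\neg$, $\land$ and the *modalities*

$$\exists^{\ge N}\tilde y\,\big(r(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_{\mathrm{ar}(r)})\land\Psi(\tilde y)\big),$$

where $N\ge1$ and $\Psi$ is a Boolean combination of HGML formulas $\psi(y_j)$. The logic $\mathrm{HGML}_c$ adds atoms that identify the source nodes. The normal form $\mathrm{HGML}_r$ requires each $\Psi$ to be a conjunction $\bigwedge_j\psi_j(y_j)$.

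Fix a relation $r$ of arity $k+1$. For $\emptyset\ne S\subsetneq A^k$, define

$$\varphi_{S,N}(x)=\exists^{\ge N}y_1,\dots,y_k\,\big(r(y_1,\dots,y_k,x)\land\Psi_S(y_1,\dots,y_k)\big),$$

where $\Psi_S$ says that the tuple of types lies in $S$. Thus $\mathsf{Match}_m$ is $\varphi_{S,1}$ for the diagonal $S\subseteq A^2$.

**Ranks.** A tensor $T\in\mathbb R^{A^k}$ has *rank* at most $W$ if there are vectors $\theta_{j,a}\in\mathbb R^W$ with

$$T_{\mathbf a}=\sum_{c=1}^W\prod_{j=1}^k\theta_{j,a_j}[c]\qquad\text{for all }\mathbf a=(a_1,\dots,a_k).$$

We use three parameters of $S$.

- The *positive support rank* $\mathrm{prk}(S)$ is the least rank of a tensor that is positive on $S$ and zero elsewhere. Its factors may have negative entries.
- The *gap rank* $\mathrm{grk}(S)$ is the least $W$ such that, for every $\varepsilon>0$, some tensor of rank at most $W$ has $|T_{\mathbf a}|\ge1$ on $S$ and $|T_{\mathbf a}|\le\varepsilon$ elsewhere.
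- The *cover number* $\mathrm{cov}(S)$ is the least number of boxes $A_1\times\dots\times A_k$ whose union is $S$.

Rescaling, adding indicators of boxes, and fixing $k-1$ coordinates give, in turn,

$$\mathrm{grk}(S)\le\mathrm{prk}(S)\le\mathrm{cov}(S)\le D^{k-1}.\tag{1}$$

## 4 Hypergraph product networks

A *product network* starts from features $h_v^{(0)}$ determined by the color of $v$, its type and its role in the query. It is *size-aware* if these features may also depend on $|V|$. For $0\le\ell<L$, it computes

$$z^{(\ell)}_{v,r,i}=\sum_{e:\ \rho(e)=r,\ e(i)=v}\ \bigodot_{j\ne i}f^{(\ell)}_{r,i,j}\big(h^{(\ell)}_{e(j)}\big)\in\mathbb R^{d(\ell,r,i)},\qquad h_v^{(\ell+1)}=\mathrm{Up}^{(\ell)}\Big(h_v^{(\ell)},\big(z^{(\ell)}_{v,r,i}\big)_{r,i}\Big).$$

Here $\odot$ is the element-wise product, and the $f^{(\ell)}_{r,i,j}$ are the *sender maps*. A node is accepted if its score $\mathrm{Dec}(h_v^{(L)})$ is positive. The network *captures* a formula if, on every input, it accepts exactly the nodes that satisfy it. Its *bandwidth* is

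$$W=\max_{r,i}\sum_{\ell<L}d(\ell,r,i).$$

The dimension of the node features is unrestricted.

An HCNet with $L$ layers of dimension $d$ is a product network of bandwidth $dL$. Its sender maps are $h\mapsto\alpha h+(1-\alpha)p_j$ for positional encodings $p_j$. Its linear message maps commute with the sum and can be moved into the update.

Any lower bound needs some regularity. Otherwise the senders could use algebraically independent scalars, and a pathological update could decode the whole neighborhood from one sum. We consider two independent assumptions.

- A network is **stable** if the outputs of its sender maps are bounded over all inputs, its updates and decoder are uniformly continuous, and its scores are bounded away from zero.
- A network is **tame** if all its functions are definable in one o-minimal expansion of the real field. This covers everything built from arithmetic, comparisons, roots and $\exp$, with arbitrary real weights (Wilkie, 1996). No margin or boundedness is required.

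HCNets with ReLU, sigmoid or tanh activations are tame, with or without layer normalization.

### 4.1 A rank characterization for stable networks

**Theorem 4.1.** *For all $S$ and $N$:*

1. *Every stable product network that captures $\varphi_{S,N}$ has bandwidth at least $\mathrm{prk}(S)$, even if it is size-aware.*
2. *Some one-layer product network of bandwidth $\mathrm{prk}(S)$ captures $\varphi_{S,N}$. It is stable and tame, and is not size-aware.*

Informally, facts with types outside $S$ add noise to the aggregate. Unless one linear functional removes all of this noise and is positive on every witness, some collection of witnesses can be imitated by non-witnesses. Such a functional yields the required tensor (Appendix B).

### 4.2 A rank characterization for tame networks

With unbounded features, a network can also make the witnesses much larger than the noise. The next theorem shows that this is its only further option.

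**Theorem 4.2.** *For all $S$ and $N$:*

1. *Every tame product network that captures $\varphi_{S,N}$ has bandwidth at least $\mathrm{grk}(S)$, even if it is size-aware.*
2. *Some one-layer, tame, size-aware product network of bandwidth $\mathrm{grk}(S)$ captures $\varphi_{S,N}$.*

The difficulty in item (1) is that different neighborhoods may never have equal aggregates. We first imitate a witness by a bounded *fractional* combination of non-witnesses. We then show that a tame decision rule rarely separates such a combination from a nearby integral one (Appendix C).

### 4.3 The cost of the normal form

**Proposition 4.3.** *The least number of distinct modal subformulas in an $\mathrm{HGML}_r$ formula equivalent to $\varphi_{S,1}$ is $\mathrm{cov}(S)$.*

The three parameters in (1) can be exponentially far apart.

**Example 4.4.** Let $k=2$, and read types as bit strings or as integers. Each condition below has a formula of length $O(m^2)$.

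| Condition on $(a,b)$ | Normal form: $\mathrm{cov}$ | Stable: $\mathrm{prk}$ | Tame, size-aware: $\mathrm{grk}$ |
|---|---|---|---|
| $\sum_i a_ib_i\ne1$ | $\ge1.5^m$ | $\le(m+1)^2$ | $\le m+1$ |
| $a\ge b$ | $2^m$ | $2^m$ | $1$ |
| $a=b$ | $2^m$ | $2^m$ | $2^m$ |

The first condition is de Wolf's (2003). The matrix $\sum_i a_ib_i-1$ and its entrywise square give the upper bounds. There are $3^m$ pairs with $\sum_i a_ib_i=0$, and a box inside $S$ contains at most $2^m$ of them (Kaibel and Weltge, 2015).

In the second row, every matrix with support $S$ is triangular and nonsingular, while $\varepsilon^{b-a}$ has rank one. In the third row, a gap matrix with $\varepsilon<1/D$ is strictly diagonally dominant, hence nonsingular. The other entries follow from (1). $\diamond$

In particular, the translation into $\mathrm{HGML}_r$ (Huang et al., 2025a, Proposition D.1) must be exponential, even if subformulas are shared.

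## 5 The bandwidth of short formulas

### 5.1 An exponential lower bound at arity three

For binary relations, (1) shows that one coordinate per modality suffices. A single ternary relation changes this.

**Theorem 5.1.** *Consider a product network of bandwidth $W$, possibly size-aware.*

1. *If it is stable or tame and captures $\mathsf{Match}_m$, then $W\ge2^m$. This bound is attained.*
2. *If it is tame, then for every $\delta>0$ there are a hypergraph and a distribution on its nodes under which $\mathsf{Match}_m$ holds with probability $1/2$ and the network has accuracy at most $\frac12+W/2^{m+1}+\delta$.*
3. *Suppose that its sender maps output integers of absolute value at most $2^\kappa$. If it computes $\mathsf{Match}_m$ on all hypergraphs with $4\cdot2^m+2$ nodes besides the sources, then $3W(\kappa+m+2)\ge2^m$.*

Thus an HCNet that captures $\mathsf{Match}_m$ must have $dL\ge2^m$. Item (3) allows arbitrary updates and is non-uniform. It says that a formula of length $O(\log|V|)$ can require bandwidth $\Omega(|V|/(\kappa+\log|V|))$. The proof is in Appendix D, which also extends the tame bound to mean, maximum and minimum aggregation.

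### 5.2 Higher arity and matrix multiplication

Let $m$ be even, and split each type into two halves. Consider three participants who agree cyclically on these halves:

$$S_\triangle=\big\{\big((a,b),(b,c),(c,a)\big):a,b,c\in\{0,1\}^{m/2}\big\}.$$

Write $\omega$ for the exponent of matrix multiplication.

**Corollary 5.2.**

1. *The least bandwidth $W_\triangle$ of a stable product network capturing $\varphi_{S_\triangle,1}$ satisfies*
$$D^{(\omega+1)/3}\le W_\triangle\le D^{\omega/2+o(1)}.$$
*In particular, $W_\triangle=D^{1+o(1)}$ if and only if $\omega=2$.*
2. *For fixed $k\ge2$ and all but a vanishing fraction of the sets $S$, the least bandwidth for $\varphi_{S,N}$ is $\Theta(D^{k-1})$ in both regimes.*

The formula in item (1) has length $O(m)$. Listing its satisfying types uses $D^{3/2}$ coordinates, so fast matrix multiplication gives strictly narrower networks. Item (2) shows that (1) has the correct worst-case order at every arity, although its formulas need not be short.

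### 5.3 Nonlinear messages

**Theorem 5.3.** *Every $\mathrm{HGML}_c$ formula of length $s$ is captured by:*

1. *a stable and tame product network of bandwidth $2^{O(s)}$;*
2. *a network that sums messages $g_{\rho(e)}\big(\bigodot_{j\ne i}(h_{e(j)}+p_j)\big)$ and has at most $s$ layers of dimension $O(s)$, where each message and update function is a ReLU network with $O(s)$ units.*

Together with Theorem 5.1, item (1) shows that the worst-case bandwidth is $2^{\Theta(s)}$. Item (2) reduces the dimension in Theorems 4.3 and 5.3 of Huang et al. (2025a) from exponential to linear. The exponential cost therefore comes from summing the products before any nonlinearity is applied. Both results of Sections 5.2 and 5.3 are proved in Appendix E.

## 6 Summary, discussion, and limitations

The cost of a modality under product messages is a tensor rank of its Boolean condition. It is constant for binary relations, can be exponential from arity three on, and is not reduced by depth. Nonlinear messages remove the obstruction, at the price of running a small network on every fact.

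Our exact characterizations concern a single modality. The lower bounds apply to HCNet, but the matching upper bounds use general sender maps and are not claimed for its particular parameterization. For tame networks that are not size-aware, we only locate the optimum between $\mathrm{grk}(S)$ and $\mathrm{prk}(S)$. These coincide for $\mathsf{Match}_m$, and the general case remains open.

## A Test hypergraphs and proof of Proposition 4.3

For $K\ge1$, the hypergraph $G_K$ has the following nodes, all of one color:

- *senders* $(j,a,t)$ of type $a$, for $1\le j\le k$, $a\in A$ and $t\in\mathbb Z_K$;
- *receivers* $(n,t)$ without attributes, for $n\in\{0,\dots,K\}^{A^k}$ and $t\in\mathbb Z_K$;
- isolated source nodes, as many as the query requires.

For each receiver $(n,t)$, each $\mathbf a\in A^k$ and each $0\le t'<n_{\mathbf a}$, it contains the fact

$$r\big((1,a_1,t+t'),\dots,(k,a_k,t+t'),(n,t)\big).$$

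These facts are distinct because $n_{\mathbf a}\le K$. Hence $(n,t)$ satisfies $\varphi_{S,N}$ exactly when $\sum_{\mathbf a\in S}n_{\mathbf a}\ge N$. The shift $t\mapsto t+1$ is an automorphism, so features and truth values do not depend on $t$. We speak simply of receiver $n$, and write $\mathbf 1_{\mathbf a}$ for a unit vector.

A *product matrix* is a matrix $M\in\mathbb R^{W\times A^k}$ with columns $M_{\mathbf a}=\theta_{1,a_1}\odot\dots\odot\theta_{k,a_k}$. For every $\lambda\in\mathbb R^W$, the tensor $T_{\mathbf a}=\langle\lambda,M_{\mathbf a}\rangle$ then has rank at most $W$.

**Lemma A.1.** *For a product network of bandwidth $W$, there is a function $F$, composed of its updates and decoder, with the following property. For every $K$, there are a vector $\eta_K$ and a product matrix $M^K$ such that each receiver $n$ of $G_K$ has score $F(\eta_K,M^Kn)$.*

*Proof.* Run the network on $G_K$. Let $\theta_{j,a}$ be the concatenation over $\ell$ of the vectors $f^{(\ell)}_{r,k+1,j}(h^{(\ell)}_{(j,a,0)})$, padded with zeros to length $W$. These vectors define $M^K$. The concatenated aggregates of receiver $n$ at $(r,k+1)$ equal $M^Kn$, and its other aggregates vanish. All receivers have the same initial feature $\eta_K$. Unrolling the updates gives $F$. ∎

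The senders do hear from the receivers, so $M^K$ can depend on $K$ in a complicated way. What matters is that all receivers of $G_K$ see the same matrix. Global readout vectors would also be common to all receivers and could be added to $\eta_K$. They therefore do not affect the lower bounds.

**Proof of Proposition 4.3.** A disjunction with one modality per box gives the upper bound.

Conversely, let $\chi\in\mathrm{HGML}_r$ be equivalent to $\varphi_{S,1}$, and let $K$ exceed its thresholds. On the receivers of $G_K$, atoms are constant, and modalities other than those at $(r,k+1)$ are false. By the shift symmetry, each remaining modality says that $\sum_{\mathbf a\in Q}n_{\mathbf a}\ge N'$ for some box $Q$ and some $N'\le K$.

Let $n$ be $0$ on $S$ and $K$ elsewhere. For each $\mathbf a\in S$, some modality must distinguish $n$ from $n+\mathbf 1_{\mathbf a}$. Its box contains $\mathbf a$. The box also lies inside $S$, since otherwise the modality holds at both receivers. These boxes cover $S$. ∎

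## B Proof of Theorem 4.1

**Item (1).** Consider a stable network of bandwidth $W$ that captures $\varphi_{S,N}$. The function $F$ is uniformly continuous, and the scores are bounded away from zero. So there is $\delta>0$, independent of $K$, such that $\|M^K(n'-n)\|\ge\delta$ whenever receiver $n'$ is accepted and receiver $n$ is rejected.

The vectors $\theta_{j,a}$ are bounded. Along a subsequence, $M^K$ therefore converges to a product matrix $M$. Any fixed $n,n'\in\mathbb N^{A^k}$ are receivers for all large $K$, and hence

$$\|M(n'-n)\|\ge\delta\qquad\text{whenever}\quad\sum_{\mathbf a\in S}n_{\mathbf a}<N\le\sum_{\mathbf a\in S}n'_{\mathbf a}.\tag{2}$$

We claim that $C=\operatorname{conv}\{M_{\mathbf a}:\mathbf a\in S\}$ is disjoint from $U=\operatorname{span}\{M_{\mathbf a}:\mathbf a\notin S\}$. Otherwise there is $c\in\ker M$ whose entries on $S$ are nonnegative and sum to $1$.

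Let $0<\xi<1$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $t$ for which some integer vector $w$ satisfies $\|w-tc\|_\infty<\xi$. The entries of $w$ on $S$ are nonnegative, and for large $t$ they sum to at least $N$. Write $w=n'-n$ as the difference of its positive and negative parts. Then $n$ vanishes on $S$, so (2) gives $\|Mw\|\ge\delta$. But $Mw=M(w-tc)$ has norm less than $\delta$ when $\xi$ is small. This proves the claim.

Strictly separating the compact convex set $C$ from the subspace $U$ gives a functional $\lambda$ that vanishes on $U$ and is positive on $C$. The tensor $\langle\lambda,M_{\mathbf a}\rangle$ shows that $\mathrm{prk}(S)\le W$.

**Item (2).** Let $T$ attain $\mathrm{prk}(S)$. Multiply each entry $T_{\mathbf a}$ by $\prod_j\mu_{j,a_j}$, where the $\mu_{j,a}$ are positive and algebraically independent over the field generated by the entries of $T$. Rank and signs are unchanged, and the entries on $S$ become linearly independent over $\mathbb Q$.

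Use the factors of this tensor as sender vectors. Suppose that a node is the last argument of $n_{\mathbf a}$ facts with types $\mathbf a$. Adding the coordinates of its aggregate gives $\sigma=\sum_{\mathbf a\in S}n_{\mathbf a}T_{\mathbf a}$.

Let $Y$ and $Y'$ be the sets of values of $\sigma$ with $\sum_{\mathbf a\in S}n_{\mathbf a}<N$ and $\ge N$, respectively. They are disjoint by linear independence. The set $Y$ is finite, and by positivity $Y'$ has finitely many points in each bounded interval. Their distance $\delta$ is thus positive. The piecewise linear, Lipschitz score $\operatorname{dist}(\sigma,Y)-\delta/2$ captures the formula with margin $\delta/2$. ∎

## C Proof of Theorem 4.2

We use three standard facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3, 4 and 6).

- The boundary of a definable set has empty interior.
- The sets in a definable family have a bounded number of connected components.
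- A definable family of nonempty sets has a definable choice function.

The first lemma is a Vitushkin-type covering estimate (see Yomdin and Comte, 2004). We include the classical argument.

**Lemma C.1.** *Let $(X_\zeta)$ be a definable family of subsets of $\mathbb R^\nu$, and let $\beta\ge1$ be an integer. Call $n\in\{0,\dots,K\}^\nu$ good if $n+[-\beta,\beta]^\nu$ is contained in $X_\zeta$ or disjoint from it. All but $O(K^{\nu-1})$ points are good, with a constant independent of $\zeta$.*

*Proof.* The boundary $Z=\partial X_\zeta$ is closed and nowhere dense. Choose $\tau\in(0,1)^\nu$ such that the grid $\tau+\{-\beta-1,\dots,K+\beta\}^\nu$ avoids $Z$. Its closed unit cubes cover $[-\beta,K+\beta]^\nu$.

For each cube that meets $Z$, choose a face $Q$ of least dimension that meets $Z$. This dimension is positive, and $Z$ avoids the relative boundary of $Q$. Hence the relative interior of $Q$ contains an entire component of $Z\cap\operatorname{aff}(Q)$.

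The axis-parallel slices of the sets $\partial X_\zeta$ form finitely many definable families. Each flat is therefore spanned by only $O(1)$ chosen faces. The grid has $O(K^{\nu-1})$ flats of positive dimension, and a face lies in at most $2^\nu$ cubes. So only $O(K^{\nu-1})$ cubes meet $Z$.

If $n$ is not good, the connected set $n+[-\beta,\beta]^\nu$ meets $Z$, and thus one of these cubes. Each cube accounts for at most $(2\beta+2)^\nu$ points $n$. ∎

Identify $\mathbb R^{A^k\setminus S}$ with the vectors that vanish on $S$. Given a product matrix $M$, call $\mathbf a\in S$ *$\beta$-masked* if $M_{\mathbf a}=Mu$ for some $u\in[-\beta,\beta]^{A^k\setminus S}$.

**Lemma C.2.** *For every product matrix $M$ with $W$ rows, some tensor $T$ of rank at most $W$ has $|T_{\mathbf a}|\ge1$ for every $\mathbf a\in S$ that is not $\beta$-masked, and $|T_{\mathbf b}|\le2|S|^2/\beta$ for every $\mathbf b\notin S$.*

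*Proof.* For each unmasked $\mathbf a$, strictly separate $M_{\mathbf a}$ from the compact convex set $M[-\beta,\beta]^{A^k\setminus S}$. After scaling, this gives $\lambda_{\mathbf a}$ with

$$1=\langle\lambda_{\mathbf a},M_{\mathbf a}\rangle>\beta\sum_{\mathbf b\notin S}|\langle\lambda_{\mathbf a},M_{\mathbf b}\rangle|.$$

Let $\lambda=\sum t_{\mathbf a}\lambda_{\mathbf a}$, with the $t_{\mathbf a}$ independent and uniform in $\{0,2,\dots,2|S|\}$. Put $T_{\mathbf b}=\langle\lambda,M_{\mathbf b}\rangle$. The bound outside $S$ always holds. For an unmasked $\mathbf a$, once the other coefficients are fixed, at most one of the $|S|+1$ values of $t_{\mathbf a}$ gives $|T_{\mathbf a}|<1$. A union bound completes the proof. ∎

**Item (1).** Suppose that a tame network of bandwidth $W<\mathrm{grk}(S)$ captures $\varphi_{S,N}$. Then there is $\varepsilon>0$ for which no tensor of rank at most $W$ meets the conditions defining the gap rank. Put $\beta=\lceil2|S|^2/\varepsilon\rceil$. By Lemma C.2, *every* product matrix with $W$ rows has a $\beta$-masked tuple.

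Apply Lemma C.1, with radius $N\beta$, to the definable family

$$X_{\eta,M}=\{u\in\mathbb R^{A^k\setminus S}:F(\eta,Mu)>0\}.\tag{3}$$

Its constant is independent of $(\eta,M)$. So for large $K\ge N$, the set $X=X_{\eta_K,M^K}$ has a good point $n$. Receiver $n$ is rejected, and hence the whole cube of radius $N\beta$ around $n$ avoids $X$.

Let $\mathbf a$ be masked for $M^K$, with corresponding vector $u$. Then

$$M^K(n+N\mathbf 1_{\mathbf a})=M^K(n+Nu),$$

and $n+Nu$ lies in that cube. Receiver $n+N\mathbf 1_{\mathbf a}$ is therefore rejected, although it satisfies $\varphi_{S,N}$. This is a contradiction.

**Item (2).** Let $W=\mathrm{grk}(S)$. We claim that for every $B>1$, some tensor $T$ of rank at most $W$ satisfies:

- (a) $|T_{\mathbf a}|\ge1$ on $S$, and $|T_{\mathbf a}|\le1/B$ elsewhere;
- (b) for distinct $\mathbf a,\mathbf b\in S$, one of $|T_{\mathbf a}|$ and $|T_{\mathbf b}|$ is at least $B$ times the other.

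Put $q=|S|^2$, and take $T'$ from the definition of gap rank with $\varepsilon=B^{-2kq-1}$. Set $T_{\mathbf a}=T'_{\mathbf a}\prod_jB^{t_{j,a_j}}$, with the $t_{j,a}$ independent and uniform in $\{0,2,\dots,2q\}$. This preserves the rank and ensures (a).

Given distinct $\mathbf a,\mathbf b\in S$, choose $j$ with $a_j\ne b_j$ and fix all exponents except $t_{j,a_j}$. Then $\log_B|T_{\mathbf a}/T_{\mathbf b}|$ lies in $(-1,1)$ for at most one of the $q+1$ values of this exponent. A union bound over the pairs gives (b).

Conditions (a) and (b) are semialgebraic in $B$ and the factors of $T$. We may therefore choose the factors as semialgebraic functions of $B$. Every node computes $B=4(|V|^k+N)$ and uses these factors as its sender vectors. A node with count vector $n$ obtains $\sigma=\langle T,n\rangle$. Since $\|n\|_1\le|V|^k$, the tuples outside $S$ contribute at most $1/4$ in absolute value.

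Let $w\in\mathbb Z^S$ be nonzero with $\|w\|_1\le B/4$. Choose $\mathbf a$ in its support with $|T_{\mathbf a}|$ largest. By (a) and (b),

$$|\langle T,w\rangle|\ge|T_{\mathbf a}|\big(1-\|w\|_1/B\big)\ge3/4.$$

Now let $\Delta$ be the minimum of $|\sigma-\langle T,n'\rangle|$ over the finitely many $n'\in\mathbb N^S$ with $\|n'\|_1<N$. If the formula is false, taking $n'=n|_S$ gives $\Delta\le1/4$. If it is true, every $w=n|_S-n'$ is nonzero with $\|w\|_1\le B/4$, so $\Delta\ge1/2$. The score $\Delta-3/8$ is semialgebraic and captures the formula. ∎

## D Proof of Theorem 5.1

Here $k=2$, $S$ is the diagonal, and $r=\mathsf{Transplant}$.

**Item (1)** follows from Theorems 4.1 and 4.2 and Example 4.4.

**Item (2).** Apply Lemma C.2 to $M^K$ with $\beta=2D^3+1$. The principal submatrix of $T$ on the unmasked pairs $(a,a)$ is strictly diagonally dominant. Hence at most $W$ diagonal pairs are unmasked.

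Choose $n$ with zero diagonal and independent uniform entries in $\{0,\dots,K\}$ elsewhere. Choose $a\in A$ uniformly, and select receiver $n$ or $n+\mathbf 1_{(a,a)}$ by a fair coin. The formula holds only at the second receiver.

If $n$ is good for (3) and $(a,a)$ is masked, both receivers get the same answer, as in Appendix C. Exactly one of the two answers is then correct. This event fails with probability at most $W/D+O(1/K)$, so the accuracy is at most $\frac12+\frac{W}{2D}+O(1/K)$. Take $K$ large.

For $W\le D$, a network that tests $W$ of the diagonal pairs has accuracy exactly $\frac12+\frac W{2D}$ on these distributions.

**Item (3).** We combine the pigeonhole proof of Siegel's lemma with the standard adversary argument against matrix-vector queries.

For $n\in\{0,1,2\}^{A^2}$, let $H(n)$ be $G_2$ restricted to the senders, the sources and the two receivers $(n,0),(n,1)$. It has $4D+2$ nodes besides the sources. By the shift symmetry, the features at a given layer can be written $h_{1,a}$, $h_{2,b}$ and $h_x$. Omitting $\ell$ and $r$, the corresponding aggregates are

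$$\begin{aligned}
z_{1,a}&=f_{1,3}(h_x)\odot\sum_b n_{ab}\,f_{1,2}(h_{2,b}),\\
z_{2,b}&=f_{2,3}(h_x)\odot\sum_a n_{ab}\,f_{2,1}(h_{1,a}),\\
z_x&=\sum_{a,b}n_{ab}\,f_{3,1}(h_{1,a})\odot f_{3,2}(h_{2,b}).
\end{aligned}$$

Let $n$ be $0$ on the diagonal and $1$ elsewhere, and run the network on $H(n)$. For $a\in A$, let $v_a$ concatenate $f_{1,2}(h_{2,a})$, $f_{2,1}(h_{1,a})$ and $f_{3,1}(h_{1,a})$ over all layers. This vector has at most $3W$ integer coordinates, each of absolute value at most $2^\kappa$. The $2^D$ subset sums of the $v_a$ thus take at most $2^{3W(\kappa+m+2)}$ values.

If $3W(\kappa+m+2)<D$, two of these sums coincide. This gives a nonzero $w\in\{-1,0,1\}^A$ with $\sum_aw_av_a=0$. The matrix $n'=n+ww^{\mathsf T}$ has entries in $\{0,1,2\}$ and a nonzero diagonal.

Replacing $n$ by $n'$ changes none of the three displayed expressions, and the unary facts are the same. By induction on the layer, all features on $H(n')$ equal those on $H(n)$. But $\mathsf{Match}_m$ holds at the receivers of $H(n')$ and fails at those of $H(n)$. ∎

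**Remark D.1 (other aggregations).** Suppose that each coordinate of a tame network may use sum, mean, maximum or minimum. Capturing $\mathsf{Match}_m$ still requires $2W+1\ge2^m$.

Let $W_1$ coordinates use sum or mean, and $W_2$ use an extremum. Means can be recovered from sums and one degree coordinate, so at most $W_1+1$ diagonal pairs are unmasked. An extremal coordinate has messages of the form $\theta_{1,a}\theta_{2,b}$. For each such coordinate, exclude one maximizer and one minimizer of $\theta_{2,\cdot}$.

For any remaining $a$, the message of $(a,a)$ lies between two off-diagonal messages. If all off-diagonal counts are positive, the extrema at $n$ and $n+\mathbf 1_{(a,a)}$ are therefore equal and independent of $n$. They can be added to the parameters $\eta_K$. For large $K$, some good $n$ has all these counts positive. The contradiction of Appendix C then applies unless $D\le W_1+1+2W_2$.

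## E Proofs of Corollary 5.2 and Theorem 5.3

**Proof of Corollary 5.2.** By Theorem 4.1, $W_\triangle=\mathrm{prk}(S_\triangle)$. The set $S_\triangle$ is the support of the $q\times q$ matrix multiplication tensor, where $q=\sqrt D$. This tensor is nonnegative and has complex rank $q^{\omega+o(1)}$. Taking real parts increases the rank by a factor of at most four, which proves the upper bound.

Cohn and Umans (2013, Proposition 3.5 and Theorem 3.6) show that every complex tensor with this support has rank at least $q^{\omega_s}$, where the exponent $\omega_s$ satisfies $\omega\le(3\omega_s-2)/2$. Hence $W_\triangle\ge D^{\omega_s/2}\ge D^{(\omega+1)/3}$.

For item (2), the upper bound follows from (1) and Theorem 4.1. If $\mathrm{grk}(S)\le W$, then $S$ is determined by a strict sign pattern of the $D^k$ polynomials $T_{\mathbf a}^2-\frac12$. These have degree $2k$ in the $kDW$ entries of the factors.

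Warren (1968) bounds the number of strict sign patterns of $t$ polynomials of degree $d$ in $p\le t$ variables by $(4edt/p)^p$. For $W=\lfloor cD^{k-1}\rfloor$ and a small constant $c=c(k)>0$, there are thus at most $(8e/c)^{ckD^k}\le2^{D^k/2}$ such sets $S$. For every other $S$, Theorems 4.1 and 4.2 give the lower bound. ∎

**Proof of Theorem 5.3.** Both networks initialize the atoms and then evaluate one subformula per layer, from the inside out. They store truth values in $\{0,1\}$, and coordinates not yet computed hold $0$. Boolean connectives are handled by ReLU updates. For a modality with relation $r$, position $i$ and condition $\Psi$, it suffices to compute the number $t$ of witnessing facts and store $\min(1,\max(0,t-N+1))$.

For item (1), use one coordinate for each truth assignment to the formulas $\psi(y_j)$ in $\Psi$ that satisfies $\Psi$. The sender at position $j$ sends $1$ if it agrees with its part of the assignment, and $0$ otherwise. A witnessing fact contributes $1$ to exactly one coordinate, and other facts contribute nothing. The total bandwidth is $2^{O(s)}$.

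For item (2), we adapt the positional gating of Huang et al. (2025a) and apply it directly to $\Psi$. Each modality receives the following coordinates.

- A *selector* has feature value $0$ at every node. In this coordinate, $p_i$ is $0$ and every other positional encoding is $1$. On an $r$-fact, the product is $1$ in the message to position $i$ and $0$ in the other messages.
- Each occurrence of a formula $\psi(y_j)$ in $\Psi$ has a coordinate holding a copy of the truth value of $\psi$. Here $p_j$ is $0$ and every other positional encoding is $1$. In the message to position $i$, the product is $0$ if $\psi$ fails at $e(j)$ and at least $1$ otherwise.

The function $g_r$ clips these products to $[0,1]$, evaluates $\Psi$ with $O(s)$ ReLU units, and conjoins the result with the selector. The other relations send zero in this layer. The sum of the messages is exactly $t$. There are $O(s)$ modalities and occurrences in total, so the dimension is $O(s)$. ∎
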